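# Zero-Flow Tests against Strongly Log-Concave Laws: Wasserstein Error Hides Only Behind Lost Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-flow tests compare two distributions by regressing a displacement on an interpolated sample. We determine how much Wasserstein error can escape such a test in high dimension when one law is regular and the other has no structure. Let $p$ be 1-strongly log-concave on $\mathbb R^d$ with Fisher information at most $Ld$. We prove that every law $q$ whose zero-flow alignment with $p$ vanishes on polynomial witnesses of degree $k$ satisfies
$$W_2^2(p,q)\le 2\big(\mathsf H(p)-\mathsf H(q)\big)+\varepsilon d,$$
where $\mathsf H$ is differential entropy and $k=k(L,\varepsilon)$ does not depend on $d$. Equivalently, once a bounded number of moments agree, Talagrand's inequality holds up to $\varepsilon d$ with entropy loss in place of relative entropy. A Gaussian-smoothed version needs no Fisher information bound. For fixed $L$ and $\varepsilon$, and under a mild tail bound, the zero-flow test with a learned witness detects every violation of the inequality with samples and time polynomial in $d$. The constant 2 is an exact threshold: with any smaller constant and small $\varepsilon$, every test needs exponentially many samples, even for Gaussian $p$.

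## 1 Introduction

Two-sample testing is widely used to check whether a generative model reproduces its data (Gretton et al., 2012; Lopez-Paz & Oquab, 2017). The dimension is then large, and a natural measure of error is the squared Wasserstein distance per coordinate, $W_2^2/d$. Even if one of the two laws is well behaved, there is rarely a reason to assume that the other is.

Flow matching has recently supplied tests for this setting. Wang et al. (2026a) showed that, under a condition on characteristic functions, a vanishing midpoint velocity identifies equal distributions. Shlenskii et al. (2026) turned this into a training objective. Wang et al. (2026b) proved that a time-integrated version controls $W_1$, and built the Zero-Flow Two-Sample Test (ZF2ST) on it. Their Wasserstein bound involves all square-integrable witnesses, and they leave the finite-sample power of learned witnesses open. English et al. (2026) obtain minimax Sobolev rates for a related test, but these rates require exponentially many samples as $d$ grows.

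Mode collapse is a known obstruction to any efficient guarantee, since a law concentrated on many random samples of $p$ is hard to tell from $p$ (Arora et al., 2017). Such a law has lost entropy. We show that for strongly log-concave $p$, at a fixed error per coordinate, this is the only obstruction. We also find the best constant that converts lost entropy into hidden transport cost.

The closest earlier results concern moments and polynomial approximation. The preprint arXiv:2612.27425 derives transport and divergence bounds from moment matching when both laws are regular. Dimension-free $L^2$ approximation under one log-concave law is studied by Bizeul & Klartag (2025) and in arXiv:2612.44755. Our second law is arbitrary, and then moments alone do not control transport. The statement is analogous to Ornstein's (1974) finitely determined processes, which are identified by finite-order statistics together with entropy. We assume no stationarity or locality. Our contributions are the following.

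- We prove a dimension-free entropy–transport inequality between a strongly log-concave law and any law with which it has zero flow of bounded degree (Theorem 3.1). Its constant is optimal.
- Under a tail bound, we prove that ZF2ST with a learned polynomial witness detects all violations of this inequality with polynomially many samples, for each fixed error per coordinate (Theorem 4.1).
- We prove that lowering the constant 2 makes the sample complexity exponential for every test (Theorem 4.2).

## 2 Background

**Zero-flow alignment.** Draw $X\sim p$, $Y\sim q$, $t\sim\mathrm{Unif}[0,1/2]$ and $B\sim\mathrm{Ber}(1/2)$ independently. Put $Z_t=(1-t)X+tY$ and $\widetilde Z_t=(1-B)Z_t+BZ_{1-t}$. The alignment of a witness $\mathbf h:\mathbb R^d\to\mathbb R^d$ is
$$\tau(\mathbf h)=\mathbb E\langle\mathbf h(\widetilde Z_t),Y-X\rangle .$$

ZF2ST learns $\mathbf h$ from $n_{\rm tr}$ pairs and averages the scores $\langle\mathbf h(\widetilde Z_t),Y-X\rangle$ over $n_{\rm te}$ fresh pairs. It recomputes this average $n_{\rm perm}$ times with random signs. If $r$ of the replicates are at least the observed average, it rejects when $(1+r)/(1+n_{\rm perm})\le\alpha$. The scores are symmetric when $p=q$, so the test has level $\alpha$ under every null (Wang et al., 2026b).

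**Entropy and transport.** Write $\gamma_s=\mathcal N(0,sI)$ and $\mathsf J(p)=\mathbb E|\nabla\log p(X)|^2$. Set $\mathsf H(q)=-\infty$ if $q$ has no density. For $s\ge0$ let
$$\mu_s=p*\gamma_s,\qquad\nu_s=q*\gamma_s,\qquad\Delta_s=\mathsf H(\mu_s)-\mathsf H(\nu_s).$$
We call $\Delta_s$ the *entropy loss* at noise level $s$. Each result states which of the following assumptions it uses.

- **(A1) Strong log-concavity:** $p=e^{-V}$, where $V(x)-|x|^2/2$ is convex and may take the value $+\infty$.
- **(A2) Fisher information:** $\mathsf J(p)\le Ld$.
- **(A3) Tails:** $\mathbb Ee^{|X|/d}\le L$ and $\mathbb Ee^{|Y|/d}\le L$.

Under (A1), Talagrand's inequality (Talagrand, 1996; Otto & Villani, 2000) reads
$$W_2^2(p,q)\le2\,\mathrm{KL}(q\|p)=2\Delta_0+2\big(\mathbb EV(Y)-\mathbb EV(X)\big).\tag{1}$$

## 3 From Zero Flow to Wasserstein Control

### 3.1 Zero Flow of Bounded Degree

Let $\mathcal F_k$ be the space of polynomial vector fields of degree at most $k$. Its dimension is polynomial in $d$, so its members can be learned.

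**Definition 3.1.** Two laws with finite moments of order $k+1$ have *zero flow of degree $k$* if $\tau(\mathbf h)=0$ for all $\mathbf h\in\mathcal F_k$.

**Lemma 3.1.** *For such laws, the following are equivalent:*

1. *they have zero flow of degree $k$;*
2. *$\mathbb E\langle\mathbf h(Z_{1/2}),Y-X\rangle=0$ for all $\mathbf h\in\mathcal F_k$;*
3. *all their mixed moments of order at most $k+1$ agree.*

The proof is in Appendix A.1. The results below therefore also apply to the midpoint criterion and to the truncated moment problem.

### 3.2 An Entropy–Transport Inequality

**Theorem 3.1 (Wasserstein control by entropy loss).** *Let $\varepsilon>0$. In any dimension, let $p$ satisfy (A1), and let $q$ be any law that has zero flow of degree $k$ with $p$.*

*(a) If $s>0$ and $k\ge k(s,\varepsilon)$, then*
$$W_2^2(\mu_s,\nu_s)\le2(1+s)\Delta_s+\varepsilon d.\tag{2}$$

*(b) If $p$ also satisfies (A2) and $k\ge k(L,\varepsilon)$, then*
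$$W_2^2(p,q)\le2\Delta_0+\varepsilon d.\tag{3}$$

*The thresholds on $k$ depend only on the displayed parameters.*

The proof occupies Appendices A.2–A.5. Part (a) is informative even when $q$ is discrete or lives on a manifold. Part (b) immediately gives a maximum-entropy principle that is uniform in the dimension.

**Corollary 3.1.** *In the setting of part (b), $\mathsf H(q)\le\mathsf H(p)+\varepsilon d/2$. If moreover $\mathsf H(q)\ge\mathsf H(p)-\varepsilon d$, then $W_2^2(p,q)\le3\varepsilon d$.*

In particular, every law that nearly maximizes entropy subject to the first $k+1$ moments of $p$ is close to $p$. No amount of moment matching improves the constant.

**Proposition 3.1 (Sharpness).** *Let $p=\gamma_1$ and $0\le c<2$. There is $\varepsilon>0$ such that, for every $k$ and all large $d$, some $q$ has zero flow of degree $k$ with $p$ and $W_2^2(p,q)>c\Delta_0+\varepsilon d$.*

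The proof is in Appendix A.7.

**Remark 1 (Relationship with Talagrand's inequality).** If $V$ is a polynomial of bounded degree, (3) follows from (1). In general the last term of (1) can be large. Let $q$ be a Gaussian cubature rule of fixed order with polynomially many nodes $c_i$, and let
$$V(x)=\tfrac12|x|^2+\max_i\big(\langle x,c_i\rangle-\tfrac12|c_i|\sqrt d\big)_++\text{const}.$$
The moments of $p$ and $q$ up to that order differ by exponentially small amounts. Yet $\mathbb EV(Y)-\mathbb EV(X)\ge d/2-o(1)$.

**Remark 2 (Two regular laws).** If both laws satisfy (A1), label them so that $\Delta_s\le0$ and take $s$ small. Then (2) shows that boundedly many moments force $W_2^2(p,q)\le\varepsilon d$. Moment determination for two regular laws is thus a special case, although we obtain no rate for it.

**Idea of the proof.** The scores of $\mu_s$ and $\nu_s$ have the same polynomial projection, and the score of $\mu_s$ is nearly polynomial. By de Bruijn's identity, the entropy loss therefore measures the non-polynomial part of the score of $\nu_s$.

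The shared polynomial need not be Lipschitz or monotone, so a Grönwall argument cannot compare the two reverse diffusions. We instead project the *stochastic flow* of $p$ onto polynomials and evaluate it along both diffusions. The main step is to show that the projected Jacobian still acts as a contraction on the non-polynomial score, even though $\nu_s$ may be nearly singular to $\mu_s$.

## 4 From Wasserstein Control to Testing Power

### 4.1 ZF2ST with a Learned Polynomial Witness

Let $\phi(z)$ list the monomials of degree at most $k$. In Stage I we fit $\widehat{\mathbf h}=\widehat A^\top\phi$ by ridge-regularized flow matching:
$$\widehat A=\arg\min_A\ \frac1{n_{\rm tr}}\sum_{i=1}^{n_{\rm tr}}\big|Y_i-X_i-A^\top\phi(\widetilde Z_{t_i})\big|^2+\|A\|_F^2 .$$
In Stage II we use $n_{\rm perm}=\lceil1/\alpha\rceil$ sign flips. The procedure does not need to know which of the two laws is regular.

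**Theorem 4.1 (Finite-sample power).** *Fix $L,s,\varepsilon>0$ and $\alpha,\beta\in(0,1)$. There are $k$ and $C$, depending only on these numbers, such that the following holds for $d\ge2$ and $n_{\rm tr},n_{\rm te}\ge d^C$. The test has level $\alpha$. It has power at least $1-\beta$ against every pair that satisfies (A1) and (A3) and either violates (2), or satisfies (A2) and violates (3).*

The proof is in Appendix A.6. The running time is polynomial in $d$ and the sample size.

### 4.2 An Exact Threshold

**Theorem 4.2 (Exponential lower bound).** *Let $p=\gamma_1$ and $0\le c<2$. There are $\varepsilon,r>0$ with the following property as $d\to\infty$. Every level-$\alpha$ test using at most $e^{rd}$ observations per law has power at most $\alpha+o(1)$ against some $q$ such that (A3) holds with $L=3$ and*
$$W_2^2(p,q)>c\Delta_0+\varepsilon d .$$

The proof is in Appendix A.7. Under (A1)–(A3) with $L\ge3$, these alternatives can therefore be detected with polynomially many samples for every fixed $\varepsilon$ when $c=2$, and not when $c<2$.

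## 5 Conclusion

Against a strongly log-concave law, and up to a fixed error per coordinate, a zero-flow test of bounded degree misses only the transport error that lost entropy accounts for. The result is asymptotic in spirit: our degree is independent of $d$, but the proof makes it very large. Good bounds on the degree, the exact detection boundary at large entropy loss, and extensions beyond strong log-concavity remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

After averaging over $t$ and $B$, each score is an antisymmetric polynomial in $(X,Y)$ of degree at most $k+1$. Under (3), its mean is the same as when $q=p$, namely zero. So (3) implies (1) and (2).

For a polynomial $f$,
$$\tau(\nabla f)=\mathbb E\int_0^1\langle\nabla f(Z_t),Y-X\rangle\,dt=\mathbb Ef(Y)-\mathbb Ef(X).\tag{4}$$
So (1) implies (3).

Finally assume (2), and suppose that the moments agree up to order $j\le k$. For a multi-index $u$ with $|u|=j$, the polynomial $(Y_i-X_i)(X+Y)^u$ equals $Y^{u+e_i}-X^{u+e_i}$ plus an antisymmetric polynomial of degree at most $j$ in each argument. The latter has mean zero, so the moments agree up to order $j+1$. ∎

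### A.2 Heat Flow and Polynomial Approximation

**Conventions.** In A.2–A.5, $p$ satisfies (A1), and we translate both laws so that $\mathbb EX=0$. Fix $0<s_0<S$. Put $a=1+S$, $\mu=\mu_s$ and $\nu=\nu_s$, where $s\in[s_0,S]$. Constants may depend on $s_0,S$ and on indicated parameters, but never on $d,p,q,s$.

Functions may take values in a separable Hilbert space, and $|\cdot|$ is the Hilbert or Hilbert–Schmidt norm. We write $\|f\|$ for the $L^2(\mu)$ norm and $\|f\|_{H^l}=\sum_{i\le l}\|\nabla^if\|$. A *matrix field* takes values in the operators from $\mathbb R^d$ to a Hilbert space.

With $\xi\sim\gamma_1$, let $P_\sigma f(x)=\mathbb Ef(x+\sqrt\sigma\xi)$. This is a contraction from $L^2(\mu*\gamma_\sigma)$ to $L^2(\mu)$, and its adjoint $Q_\sigma$ is a conditional expectation. Inputs of $P_\sigma$ and outputs of $Q_\sigma$ are always normed in $L^2(\mu*\gamma_\sigma)$. Neither operator increases the supremum of the operator norm of a matrix field.

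Hermite expansion in the Gaussian noise gives
$$\|\nabla^lP_\sigma f\|\le\sqrt{l!/\sigma^l}\,\|f\|,\qquad\|\nabla f\|\le\sqrt{j/s_0}\,\|f\|\quad\text{if }\deg f\le j.\tag{5}$$
For the second bound, condition on $X$ in $X+\sqrt s\,\xi\sim\mu$.

**Appell polynomials.** The Appell tensors $A_l$ of a law are defined by
$$e^{\langle\theta,x\rangle}/\mathbb Ee^{\langle\theta,\cdot\rangle}=\sum_l\langle A_l(x),\theta^{\otimes l}\rangle/l!.$$
For $l\ge1$ they have mean zero, and $\partial_i\langle T,A_l\rangle=l\langle T[e_i],A_{l-1}\rangle$ for symmetric $T$. We use two standard consequences; compare Li & Liu (2022) and Bizeul et al. (2026).

First, for the law $\mu$ put $\mathcal T_jf=\sum_{l\le j}\langle\mathbb E_\mu\nabla^lf,A_l\rangle/l!$. All derivatives of $f-\mathcal T_jf$ up to order $j$ have mean zero. The Poincaré constant of $\mu$ is at most $a$. Applying the Poincaré inequality $j+1$ times and then (5) gives
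$$\|(I-\mathcal T_j)P_\sigma f\|\le\sqrt{(j+1)!}\,(a/\sigma)^{(j+1)/2}\|f\|.\tag{6}$$

Second, under a law with Poincaré constant at most 1, the same iteration gives $\mathbb E\langle T,A_l\rangle^2\le(l!)^2|T|^2$. Its cumulant of order $l+1\ge2$ is $\mathbb E[(x-\mathbb Ex)\otimes A_l]$. This cumulant thus has norm at most $l!$ as an operator $(\mathbb R^d)^{\otimes l}\to\mathbb R^d$.

The Hessian $\Omega_\mu=-\nabla^2\log\mu$ equals $I/s$ minus $s^{-2}$ times the posterior covariance of $X$ given $X+\sqrt s\,\xi$, and likewise for $\Omega_\nu$. Higher derivatives of $\log\mu$ are rescaled posterior cumulants. The posterior of $X$ is $(1+1/s)$-strongly log-concave, so
$$\frac I{1+s}\preceq\Omega_\mu\preceq\frac Is,\qquad\Omega_\nu\preceq\frac Is,\qquad\|\nabla^{l+1}\log\mu\|_{(\mathbb R^d)^{\otimes l}\to\mathbb R^d}\le C_l\quad(l\ge2).\tag{7}$$

**A three-circles inequality.** Let $R(\sigma)=\|\nabla Q_\sigma f\|^2/\|Q_\sigma f\|^2$ for smooth compactly supported $f\ne0$. Klartag & Putterman (2021, Proposition 2.3 and the proof of Theorem 2.4) show that $R=-\partial_\sigma\log\|Q_\sigma f\|^2$ and
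$$R'\le-\mathbb E_{\mu*\gamma_\sigma}\langle\Omega_{\mu*\gamma_\sigma}\nabla Q_\sigma f,\nabla Q_\sigma f\rangle/\|Q_\sigma f\|^2 .$$
Hence $R'\le-R/(a+\sigma)$, and $\log\|Q_\sigma f\|$ is convex in $\log(a+\sigma)$. By density, for all scalar $f\in L^2(\mu)$ and $0<\eta\le\sigma$,
$$\|Q_\eta f\|\le\|f\|^{1-\lambda}\|Q_\sigma f\|^\lambda,\qquad\lambda=\frac{\log(1+\eta/a)}{\log(1+\sigma/a)}.\tag{8}$$
Hölder's inequality extends this to Hilbert-valued $f$.

Let $\Pi_j$ be the orthogonal projection of $L^2(\mu)$ onto polynomials of degree at most $j$. The next lemma is of the type studied in arXiv:2612.44755, and we claim no novelty for it.

**Lemma A.1.** *(a) $\|(I-\Pi_j)P_\eta f\|\le(1+\eta/a)^{-(j+1)/2}\|f\|$.*

*(b) For fixed $\eta$ and $l$ there is a dimension-free sequence $\omega_j\to0$ such that*
$$\|(I-\Pi_j)P_\eta f\|_{H^l}\le\omega_j\|f\|,\qquad\|(I-\Pi_j)f\|\le\omega_j\|\nabla f\|.$$

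*Proof.* If $\Pi_jg=0$, then (6) and duality give $\|Q_\sigma g\|\le C_j\sigma^{-(j+1)/2}\|g\|$. Insert this in (8) and let $\sigma\to\infty$. We get $\|Q_\eta g\|\le(1+\eta/a)^{-(j+1)/2}\|g\|$, which is dual to (a).

For the first bound in (b), apply (a) and (5) to each $(\Pi_i-\Pi_{i-1})P_\eta f$ and sum over $i>j$.

For the second, the posterior at noise level $\eta$ has Poincaré constant at most $\eta$. Hence
$$\|f-P_\eta Q_\eta f\|^2\le\|f\|^2-\|Q_\eta f\|^2\le\eta\|\nabla f\|^2.\tag{9}$$
Center $f$, so that $\|f\|\le\sqrt a\|\nabla f\|$. Then combine (9) and (a), both at noise level $j^{-1/2}$. ∎

### A.3 Polynomial Dilations of Contractions

We need polynomial approximations of matrix fields that behave well under multiplication.

**Lemma A.2 (Multiplier bound).** *Let $h$ be a matrix field with $\sup\|h\|_{\rm op}\le1$, and let $M=\mathcal T_jP_\sigma h$. For every polynomial $e$ of degree at most $i$ with values in the target space of $h$,*
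$$\|M^*e\|\le C_{j,\sigma}(1+i)^j\|e\|.$$

*Proof.* It suffices to treat $M=\langle T,A_l\rangle$, where $T=\mathbb E_\mu\nabla^lP_\sigma h$ and $1\le l\le j$. For independent standard Gaussian vectors $\xi_r$,
$$\nabla^lP_\sigma h(x)=(l/\sigma)^{l/2}\,\mathbb E\Big[h\Big(x+\sqrt{\sigma/l}\sum_{r\le l}\xi_r\Big)\otimes\xi_1\otimes\dots\otimes\xi_l\Big].$$
Split the $l$ derivative indices into a set $D$ and its complement. Let the tensor $u$ carry the output index and the indices in $D$. Let $v$ carry the input index and the remaining ones. Contracting a tensor with independent Gaussian vectors preserves its mean squared norm, so Cauchy–Schwarz gives
$$|\langle T,u\otimes v\rangle|\le(l/\sigma)^{l/2}|u||v|.\tag{10}$$

Let $\mu^\theta\propto e^{\langle\theta,x\rangle}\mu$. For an $\mathbb R^d$-valued polynomial $f$, the definition of $A_l$ gives
$$\mathbb E_\mu\langle e,Mf\rangle=\big\langle T,\nabla_\theta^l\,\mathbb E_{\mu^\theta}[e\otimes f]\big\rangle\big|_{\theta=0}.\tag{11}$$

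We represent the tilts by Langevin diffusions with common noise and a common start $X_0\sim\mu$:
$$dX^\theta_t=\big(\theta+\nabla\log\mu(X_t^\theta)\big)dt+\sqrt2\,dW_t .$$
The derivatives $J_r=\nabla^r_\theta X_t^\theta:(\mathbb R^d)^{\otimes r}\to\mathbb R^d$ start at zero. They satisfy $\dot J_1=I-\Omega_\mu J_1$ and, for $r\ge2$,
$$\dot J_r=-\Omega_\mu J_r+\sum_{|\pi|\ge2}\nabla^{|\pi|+1}\log\mu\circ\bigotimes_{D\in\pi}J_{|D|},$$
where $\pi$ ranges over partitions of $\{1,\dots,r\}$. By (7) and induction, $\|J_r\|_{\rm op}\le C_r$ for all $t$ and $\theta$. The chain rule then yields
$$|\nabla_\theta^r[e(X_t^\theta)]|\le C_r\sum_{r'\le r}|\nabla^{r'}e(X_t^\theta)|,\tag{12}$$
and likewise for $f$.

As $t\to\infty$, $\mathbb E(e\otimes f)(X_t^\theta)$ tends to $\mathbb E_{\mu^\theta}[e\otimes f]$. Its $\theta$-derivatives of every order are locally bounded uniformly in $t$, so they converge too. At $\theta=0$ we have $X^0_t\sim\mu$. Apply the Leibniz rule in (11), followed by (10) and (12). This gives
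$$|\mathbb E_\mu\langle e,Mf\rangle|\le C_{j,\sigma}\|e\|_{H^l}\|f\|_{H^l}.$$
Finally take $f=M^*e$, which has degree at most $i+l$. By (5), $\|f\|^2\le C_{j,\sigma}(1+i)^l\|e\|\|f\|$. ∎

**Lemma A.3 (Dilation).** *Let $N=P_\eta N_0$, where $N_0$ is a matrix field with target $\mathbb H$ and $\sup\|N_0\|_{\rm op}\le1$. For $\delta\in(0,1)$ there are polynomial matrix fields $M=(M_1,M_2)$ and $M'$, with target $\mathbb H\oplus\mathbb R^d$ and degree at most $j(\eta,\delta)$, such that $\|M\|\le3\sqrt d$ and*
$$\max\big\{\|M_1-N\|,\ \|M-M'\|,\ \|M^*M'-I\|\big\}\le5\delta\sqrt d .$$

*Proof.* **A smooth near-isometry.** Put
$$U_0=\big((1-\delta)N,\ (I-(1-\delta)^2N^*N)^{1/2}\big),$$
so that $U_0^*U_0=I$. The square root is Hilbert–Schmidt Lipschitz on matrices $\succeq\delta I$. Hence (5) gives $\|\nabla U_0\|\le C_{\eta,\delta}\sqrt d$. By (9), there is $\eta'=\eta'(\eta,\delta)$ such that $U=P_{\eta'}Q_{\eta'}U_0$ satisfies $\|U-U_0\|\le\delta\sqrt d$. We have $\sup\|U\|_{\rm op}\le1$, and so $\|U^*U-I\|\le2\delta\sqrt d$.

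**First approximant.** Choose an integer $m$ with $(1+\eta'/a)^{-m/2}\le\delta$. For $\sigma\ge\eta'$ set
$$\Theta=P_\sigma Q_\sigma,\qquad n=\lceil(1+\sigma/a)^m\rceil,\qquad h=Q_\sigma\sum_{i<n}(I-\Theta)^iU .$$
Then $P_\sigma h=U-(I-\Theta)^nU$, $\|h\|\le n\sqrt d$ and $\sup\|h\|_{\rm op}\le2^n$.

Since $0\preceq\Theta\preceq I$ on $L^2(\mu)$, the operator $Q_\sigma(I-\Theta)^n$ has norm at most $n^{-1/2}$. By (8), $Q_{\eta'}(I-\Theta)^n$ has norm at most $(1+\eta'/a)^{-m/2}\le\delta$. Taking adjoints gives $\|(I-\Theta)^nU\|\le\delta\sqrt d$.

Let $M=\mathcal T_{2m}P_\sigma h$. By (6),
$$\|M-P_\sigma h\|\le\sqrt{(2m+1)!}\,(a/\sigma)^{m+1/2}\,n\sqrt d .$$
This is at most $\delta\sqrt d$ for a large $\sigma=\sigma(\eta,\delta)$, which we now fix. Thus $\|M-U\|\le2\delta\sqrt d$.

**Second approximant.** Let $M'=\Pi_jU$. Apply Lemma A.2 to each column of each $(\Pi_i-\Pi_{i-1})U$, and use Lemma A.1(a):
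$$\|M^*(U-M')\|\le C_{\eta,\delta}\sum_{i>j}(1+i)^{2m}(1+\eta'/a)^{-i/2}\sqrt d .$$
For a large $j=j(\eta,\delta)\ge2m$, both this and $\|U-M'\|$ are at most $\delta\sqrt d$. The first two bounds now follow from the triangle inequality. The third follows from
$$M^*M'-I=M^*(M'-U)+(M-U)^*U+(U^*U-I).\qquad∎$$

### A.4 The Non-Polynomial Part of the Score

Assume that $p$ and $q$ have the same moments up to order $4k$. Then so do $\mu$ and $\nu$, and a polynomial of degree at most $k$ has the same norm under both. In A.4 and A.5, $o(\cdot)$ refers to $k\to\infty$ with $s_0,S,\eta$ fixed. It is uniform in $d,p,q,s$.

Let $b_\rho=\nabla\log\rho$ for $\rho\in\{\mu,\nu\}$, and let $\Pi^\rho$ be the projection of $L^2(\rho)$ onto polynomials of degree at most $k$. For a polynomial matrix field $M$ of degree below $k$, define the nonnegative quadratic forms
$$\mathcal E_\rho(M)=\|(I-\Pi^\rho)(Mb_\rho)\|^2_{L^2(\rho)},$$
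and let $\mathcal D=\mathcal E_\nu-\mathcal E_\mu$. We use the same symbols for the associated bilinear forms.

Put $\mathsf d_\rho M=\operatorname{div}M+Mb_\rho$. Both $b_\rho$ and $\Omega_\rho$ have all moments, because they are polynomials in conditional moments of Gaussian noise. This justifies the following integrations by parts.

For $\deg f\le k$, we have $\mathbb E_\rho\langle\mathsf d_\rho M,f\rangle=-\mathbb E_\rho\langle M,\nabla f\rangle$. The right side does not depend on $\rho$, so
$$\Pi^\nu(Mb_\nu)=\Pi^\mu(Mb_\mu).\tag{13}$$
Integrating by parts twice gives
$$\mathbb E_\rho\langle\mathsf d_\rho M,\mathsf d_\rho M'\rangle=\mathbb E_\rho\sum_{i,l}\langle\partial_lMe_i,\partial_iM'e_l\rangle+\mathbb E_\rho\operatorname{tr}(M^*M'\Omega_\rho).\tag{14}$$
The first term on the right again does not depend on $\rho$. By (13) and Pythagoras,
$$\mathcal D(M,M')=\mathbb E_\nu\operatorname{tr}(M^*M'\Omega_\nu)-\mathbb E_\mu\operatorname{tr}(M^*M'\Omega_\mu).$$
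With (7), and provided $\deg M^*M'<k$ in the last identity, it follows that
$$\mathcal D(I)=\mathsf J(\nu)-\mathsf J(\mu),\qquad\mathcal D(M)\le\|M\|^2/s_0,\qquad\mathcal D(M,M')=\mathcal D(I,M^*M').\tag{15}$$

Next, $\partial_i\mathsf d_\mu M=\mathsf d_\mu\partial_iM-M\Omega_\mu e_i$. So (14) and (7) give $\|\nabla\mathsf d_\mu M\|\le C\|M\|_{H^2}$. By Lemma A.1(b) and (15),
$$\mathcal E_\mu(M)\le o(1)\|M\|_{H^2}^2,\qquad\mathcal E_\nu(M)\le\|M\|^2/s_0+o(1)\|M\|_{H^2}^2.\tag{16}$$

**Lemma A.4 (Contraction).** *Let $N$ be as in Lemma A.3. If $\widetilde N$ is a polynomial matrix field of degree below $k$ with $\|\widetilde N-N\|_{H^2}=o(\sqrt d)$, then*
$$\mathcal E_\nu(\widetilde N)\le\mathcal E_\nu(I)+o(d).$$

*Proof.* Fix $\delta$, and take $M,M',j$ from Lemma A.3. Consider fields of the fixed degree $2j$, and let $k$ be large. By (5) and (16), on these fields $\mathcal E_\nu\le C\|\cdot\|^2$, with $C$ independent of $\delta$. Also, the bilinear forms $\mathcal E_\nu$ and $\mathcal D$ differ there by $o(1)\|\cdot\|\|\cdot\|$. Cauchy–Schwarz for $\mathcal E_\nu$ and (15) give
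$$\begin{aligned}\mathcal E_\nu(M_1)\le\mathcal E_\nu(M)&\le\mathcal E_\nu(M,M')+C\delta d\\&=\mathcal E_\nu(I,M^*M')+C\delta d+o(d)\\&\le\mathcal E_\nu(I)+C\delta d+o(d).\end{aligned}$$
Moreover $\|\widetilde N-M_1\|_{H^2}\le C_{\eta,\delta}\sqrt d$, so (16) gives $\mathcal E_\nu(\widetilde N-M_1)\le C\delta^2d+o(d)$. Since $\mathcal E_\nu(M_1)\le Cd$, the triangle inequality yields $\mathcal E_\nu(\widetilde N)\le\mathcal E_\nu(I)+C\delta d+o(d)$. As $\delta$ is arbitrary, the claim follows. ∎

### A.5 Proof of Theorem 3.1

We prove (a) at noise level $s_0$. By Lemma 3.1, it suffices to do so when the moments agree up to order $4k$ for a large $k$. Fix $S>s_0$ and $\eta\in(0,1)$.

**Step 1: reverse diffusions.** Let $Y_s\sim\nu_s$ be $Y$ plus a Brownian motion at time $s$. As $s$ decreases from $S$ to $s_0$, it is a diffusion with generator $\widetilde{\mathcal L}=\frac12\Delta+b_{\nu_s}\cdot\nabla$ (Haussmann & Pardoux, 1986). Start from an independent $X_S\sim\mu_S$, and use the same driving noise to run the diffusion with generator $\mathcal L=\frac12\Delta+b_{\mu_s}\cdot\nabla$. Then $X_s\sim\mu_s$. Such couplings underlie stochastic proofs of Talagrand's inequality (Lehec, 2013).

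On a separate probability space, let $F_s(x)$ be the position at level $s_0$ of the $\mathcal L$-diffusion started from $x$ at level $s$. We use one Brownian motion for all $(s,x)$, and view $F_s(x)$ as an element of the Hilbert space $\mathbb H$ of square-integrable random vectors. By (7), $F_s$ is smooth with bounded derivatives, and
$$\sup\|\nabla F_s\|_{\rm op}\le\ell_s:=\frac{1+s_0}{1+s}.$$
Also $\|F_s\|^2_{L^2(\mu_s)}=\mathbb E|X_{s_0}|^2\le(1+s_0)d$, and hence $\|F_s\|_{L^2(\mu_{s+\eta})}\le C\sqrt d$. The backward Kolmogorov equation of the two-point motion is
$$(\partial_s-\mathcal L_x-\mathcal L_y)\langle F_s(x),F_s(y)\rangle=\langle\nabla F_s(x),\nabla F_s(y)\rangle .$$

**Step 2: smoothing.** Let $G=P_\eta F$. Then $P_\eta\mathcal LF=\mathcal LG+R$, where $R$ is a commutator as in DiPerna & Lions (1989):
$$R(x)=\mathbb E\big[\nabla F(x+\sqrt\eta\xi)\big(b_\mu(x+\sqrt\eta\xi)-b_\mu(x)\big)\big],\qquad|R|\le\sqrt{\eta d}/s_0 .$$
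So $K_s(x,y)=\langle G_s(x),G_s(y)\rangle$ satisfies
$$(\partial_s-\mathcal L_x-\mathcal L_y)K=\langle R(x),G(y)\rangle+\langle G(x),R(y)\rangle+\langle\nabla G(x),\nabla G(y)\rangle.\tag{17}$$

**Step 3: projection.** Write $\Pi=\Pi^{\mu_s}$, $g=\Pi G$ and $\widehat K_s(x,y)=\langle g_s(x),g_s(y)\rangle$. Let $f_s$ be a polynomial of degree at most $k$ that solves $\partial_sf=-\frac12\Delta f$. Since $\partial_s\mu_s=\frac12\Delta\mu_s$, integration by parts gives
$$\frac d{ds}\int\psi_sf_s\,d\mu_s=\int f_s\,(\partial_s-\mathcal L)\psi_s\,d\mu_s$$
for smooth $\psi$ whose derivatives grow polynomially.

Apply the two-variable version of this identity to $K-\widehat K$, which is orthogonal to all products $f_s(x)f'_s(y)$. At any given time, $f_s$ and $f_s'$ can be arbitrary polynomials of degree at most $k$. Therefore
$$(\Pi\otimes\Pi)(\partial_s-\mathcal L_x-\mathcal L_y)(K-\widehat K)=0.$$
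Put $w=\Pi\mathcal Lg+\Pi R$ and $v=\Pi\nabla G$. Then (17) becomes an identity between polynomials, valid at every $(x,y)$:
$$\partial_s\widehat K=\langle w(x),g(y)\rangle+\langle g(x),w(y)\rangle+\langle v(x),v(y)\rangle.\tag{18}$$

**Step 4: a differential inequality.** Write $[f]=f_s(X_s)-f_s(Y_s)$ and $c(s)=\mathbb E|[g]|^2$. Apply Itô's formula to $\widehat K(x,x)+\widehat K(y,y)-2\widehat K(x,y)$. The $4k$ finite moments make the stochastic integral a martingale. By (18),
$$-c'=2\,\mathbb E\big\langle[g],\mathcal Lg(X_s)-\widetilde{\mathcal L}g(Y_s)-[w]\big\rangle+\mathbb E|[\nabla g]|^2-\mathbb E|[v]|^2.\tag{19}$$

Lemma A.1 gives $\|g-G\|_{H^3}=o(\sqrt d)$ and $\|v-\nabla G\|=o(\sqrt d)$. By (5), $\|G\|_{H^3}\le C_\eta\sqrt d$. The polynomials $g,\nabla g,v,\nabla g-v$ and $\Pi R$ have the same norms under $\mu$ and $\nu$. Hence $c\le Cd$, and the last two terms of (19) sum to $o(d)$.

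By (13), the second argument of the inner product in (19) equals
$$(I-\Pi^\mu)(\nabla g\,b_\mu)(X_s)-(I-\Pi^\nu)(\nabla g\,b_\nu)(Y_s)-[\Pi R].$$
Set $\Gamma(s)=\mathcal E_{\nu_s}(I)\ge0$. We bound the $L^2$ norms of the three terms.

- The first is $o(\sqrt d)$ by (16).
- The second is at most $\ell_s\sqrt{\Gamma(s)}+o(\sqrt d)$. This is Lemma A.4 with $N_0=\nabla F/\ell_s$ and $\widetilde N=\nabla g/\ell_s$.
- The third is at most $2\sqrt{\eta d}/s_0$.

So, for some positive $\omega=o(1)$,
$$-c'\le2\sqrt c\,\big(\ell_s\sqrt\Gamma+2\sqrt{\eta d}/s_0\big)+\omega d .$$
Divide by $2\sqrt{c+\omega d}$ and integrate. Since $\int_{s_0}^S\ell_s^2\,ds\le1+s_0$, we obtain
$$\sqrt{c(s_0)}\le\sqrt{c(S)}+\Big((1+s_0)\int_{s_0}^S\Gamma\Big)^{1/2}+\frac{2S\sqrt{\eta d}}{s_0}+o(\sqrt d).\tag{20}$$

**Step 5: the endpoints.** We have $g_{s_0}(x)=x$, so $c(s_0)\ge W_2^2(\mu_{s_0},\nu_{s_0})$. At level $S$ the two points are independent, and $g_S$ has the same mean and variance under both laws. The Poincaré inequality gives
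$$c(S)\le2\operatorname{Var}_{\mu_S}(G_S)\le2(1+S)\ell_S^2d=\frac{2(1+s_0)^2d}{1+S}.$$

By (15), (16) and de Bruijn's identity,
$$\int_{s_0}^S\Gamma=2(\Delta_{s_0}-\Delta_S)+o(d).$$
Both laws have covariance at most $I$. So $\mathsf H(\mu_s)$ and $\mathsf H(\nu_s)$ lie between $\mathsf H(\gamma_s)$ and $\mathsf H(\gamma_{1+s})$, and $|\Delta_s|\le d/(2s)$.

Substitute these bounds in (20) and square. Choose $S$ large, then $\eta$ small, then $k$ large. Each choice depends only on $(s_0,\varepsilon)$. This proves (a).

**Part (b).** Let $s\le1$. We have $W_2(p,q)\le W_2(\mu_s,\nu_s)+2\sqrt{sd}$, and both distances are $O(\sqrt d)$. Hence, with an absolute constant $C$,
$$W_2^2(p,q)\le\frac{W_2^2(\mu_s,\nu_s)}{1+s}+C\sqrt s\,d .$$
Convolution increases entropy and decreases Fisher information, so (A2) gives $\Delta_s\le\Delta_0+sLd/2$. Apply (a) with error $\varepsilon/2$ and a small $s=s(L,\varepsilon)$. ∎

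### A.6 Proof of Theorem 4.1

Constants in this section depend only on $L,s,\varepsilon,\alpha,\beta$. Since $d\ge2$, they can be absorbed into powers of $d$.

**Step 1: approximate moments suffice.** We claim that there are $k$ and $C_0$ such that, under (A1) and (A3), agreement of all moments of order at most $k+1$ to within $\zeta=d^{-C_0}$ implies (2), and implies (3) under (A2).

Let $\mu=\mu_{s/2}$ and $\nu=\nu_{s/2}$. For a polynomial $f$ of degree at most $k+1$, the coefficients of $P_{s/2}f$ are bounded by the entries of the tensors $\mathbb E\nabla^lf(\sqrt{s/2}\,\xi)$. Taylor-expand $\nabla^lf$ about the point $X+\sqrt{s/2}\,\xi$. By Cauchy–Schwarz, (5) and (A3), these coefficients are at most $d^C\|f\|_{L^2(\mu)}$. For log-concave $\mu$, we also have $\|f\|_{L^2(\mu)}\le C_k\|f\|_{L^1(\mu)}$ (Carbery & Wright, 2001). Therefore
$$|\mathbb E_\mu f-\mathbb E_\nu f|\le\zeta d^C\|f\|_{L^1(\mu)}\le\theta\|f\|_{L^1(\mu)}$$
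for any prescribed $\theta\in(0,1)$, once $C_0$ is large.

By Hahn–Banach, there is $\psi$ with $|\psi|\le\theta$ and $\mathbb E_\mu[\psi f]=\mathbb E_\mu f-\mathbb E_\nu f$ for all such $f$. Then $\rho=(1+\psi/\theta)\mu$ is a probability measure, and
$$\nu'=\frac{\nu+\theta\rho}{1+\theta}$$
has exactly the moments of $\mu$ up to order $k+1$. Since $\nu\le2\nu'$ and $\rho\le2\mu$, all these laws have second moment at most $2(1+s)d$ about $\mathbb EX$. Convexity of $W_2^2$ and concavity of entropy give
$$W_2^2(\nu,\nu')\le C_s\theta d,\qquad\mathsf H(\nu'*\gamma_{s/2})\ge\mathsf H(\nu_s)-C_s\theta d .$$

After scaling by $(1+s/2)^{-1/2}$, the law $\mu$ satisfies (A1). Theorem 3.1(a), with a large $k$, then gives
$$W_2^2(\mu_s,\nu'*\gamma_{s/2})\le2(1+s)\big(\mathsf H(\mu_s)-\mathsf H(\nu'*\gamma_{s/2})\big)+\varepsilon d/2 .$$
For small $\theta$ this implies (2). Repeating the argument at a small noise level gives (3), as in the proof of Theorem 3.1(b).

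**Step 2: training.** Let $D=Y-X$ and $E=\mathbb E[\phi(\widetilde Z_t)D^\top]$, so that $\tau(A^\top\phi)=\langle A,E\rangle$. Under the alternative, Step 1 and (4) give $|E|\ge d^{-C_0}/(k+1)$. By (A3), $\mathbb E|\phi|^2$ and $\mathbb E|\phi|^2|D|^2$ are at most $d^C$.

The ridge solution is $\widehat A=(I+\widehat\Sigma)^{-1}\widehat E$, where $\widehat\Sigma$ and $\widehat E$ are the training averages of $\phi\phi^\top$ and $\phi D^\top$. Let $\Lambda=1+4\mathbb E|\phi|^2/\beta$. If $n_{\rm tr}\ge d^C$ with $C$ large, the Markov and Chebyshev inequalities show that, with probability at least $1-\beta/2$,
$$I+\widehat\Sigma\preceq\Lambda I,\qquad|\widehat E-E|\le|E|/(2\Lambda).$$
On this event, $\tau:=\tau(\widehat{\mathbf h})\ge|E|^2/(2\Lambda)$ and $|\widehat A|\le2|E|$. The second moment $m_2$ of a held-out score thus satisfies $m_2/\tau^2\le d^{C}$.

**Step 3: testing.** Condition on such a training sample. The observed average has mean $\tau$, and each sign-flipped average has mean zero. All have variance at most $m_2/n_{\rm te}$. The test rejects if the observed average exceeds $\tau/2$ and every replicate is below $\tau/2$. By Chebyshev's inequality, this fails with probability at most
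$$\frac{4(n_{\rm perm}+1)m_2}{n_{\rm te}\tau^2},$$
which is at most $\beta/2$ when $n_{\rm te}\ge d^C$ with $C$ large. The level follows from the symmetry of the scores, as recalled in Section 2. ∎

### A.7 Proofs of Proposition 3.1 and Theorem 4.2

Since $c<2$, we can fix $\delta>0$ such that $3\varepsilon:=2(1-e^{-\delta})-c\delta>0$. Let $U$ take at most $N$ values $u_i$, with $\mathbb E|U|^2=(1+o(1))d$. Let $q$ be the law of
$$Y=\sqrt{1-e^{-2\delta}}\,U+e^{-\delta}\xi,$$
where $\xi\sim\gamma_1$ is independent of $U$. Then $\Delta_0\le\delta d$.

Any coupling of $Y$ with $X\sim\gamma_1$ extends to a coupling of $(U,\xi)$ with $X$. In it, $\mathbb E\langle X,\xi\rangle\le d$ and
$$\mathbb E\langle X,U\rangle\le\Big(\mathbb E|U|^2\;\mathbb E\max_{i:\,u_i\ne0}\langle X,u_i/|u_i|\rangle^2\Big)^{1/2}\le C\sqrt{d\log2N}.$$
Expanding $\mathbb E|X-Y|^2$ gives
$$W_2^2(p,q)-c\Delta_0\ge3\varepsilon d-C\sqrt{d\log2N}-o(d).\tag{21}$$

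**Proposition 3.1.** We may assume $k\ge1$. Tchakaloff's theorem (Bayer & Teichmann, 2006) provides a $U$ with at most $\binom{d+k+1}{k+1}$ values and standard Gaussian moments up to order $k+1$. Then $Y$ has these moments too, so Lemma 3.1 gives zero flow of degree $k$. As $\log N=o(d)$, the right side of (21) exceeds $\varepsilon d$ for large $d$. ∎

**Theorem 4.2.** Let $U$ be uniform on $N=\lceil e^{3rd}\rceil$ independent standard Gaussian points, with $r>0$ small. With probability tending to one, every point has norm at most $2\sqrt d$ and their mean squared norm is $(1+o(1))d$. On this event, for large $d$, (A3) holds with $L=3$ and the right side of (21) exceeds $\varepsilon d$.

Now average over the points. A sample of size $n\le e^{rd}$ from $q$ is an i.i.d. standard Gaussian sample unless two observations use the same point. This has probability at most $n^2/N=o(1)$. The average power of any level-$\alpha$ test is therefore at most $\alpha+o(1)$, and some configuration in the good event has power at most $\alpha+o(1)$. ∎
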